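# Sharp Dimension Bounds for Recovering Generalized Mixed Equilibrium Problems from Their Convex Combination without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Khuangsatung, Suantai and Kangtunyakarn proved that two generalized mixed equilibrium problems with a common solution, a shared bifunction and inverse strongly monotone mappings $A,B$ can be replaced by the single problem for $aA+(1-a)B$, provided that the bifunction satisfies a triangle inequality. We determine what the combined problem still reveals without this inequality. In $\mathbb R^d$, if the solution set is bounded and $a=1/2$, one can choose from the combined problem alone a point that solves the problems for $bA+(1-b)B$ on an interval of weights $b$ centered at $1/2$ of length $1/\lceil d/2\rceil$. This length is optimal, even when the triangle inequality fails by an arbitrarily small quadratic term. For finitely many mappings with weights at least $a$, we identify the optimal constant with the reciprocal of an extremal matrix trace. We compute it in every dimension for $1/4\le a\le1/2$, and asymptotically for $1/6\le a\le1/4$. Its leading term changes exactly at $a=1/4$. In infinite dimension no positive length can be guaranteed.

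**MSC:** 47H05; 90C33; 52A35; 15A45

**Keywords:** generalized mixed equilibrium problem; inverse strongly monotone mapping; triangle inequality; Helly's theorem; rank inequality

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:C\to H$ is *inverse strongly monotone* if, for some $\alpha>0$,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Constant mappings have this property. In what follows, $\varphi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $F:C\times C\to\mathbb R$ satisfies the usual conditions (A1)–(A4), recalled in Section 2. The *generalized mixed equilibrium problem* (see [1], [2]) has the solution set
$$GMEP(F,\varphi,A)=\{x\in\operatorname{dom}\varphi:F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

In 2012, Kangtunyakarn [3] studied equilibrium problems governed by a combination $aA+(1-a)B$ of inverse strongly monotone mappings. For variational inequalities, he showed in [4] that the combined problem has exactly the common solutions whenever these exist. In 2019, Ha, Thanh, Hai, Manh and Dinh [5] showed that the corresponding statement for a combination of different monotone bifunctions is false.

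In 2021, Khuangsatung, Suantai and Kangtunyakarn [6, Lemma 2.13] considered one shared bifunction satisfying
$$F(x,z)\le F(x,y)+F(y,z),\quad\forall x,y,z\in C.\tag{1.1}$$
For inverse strongly monotone $A,B$ and $a\in(0,1)$, they proved that
$$GMEP(F,\varphi,aA+(1-a)B)=GMEP(F,\varphi,A)\cap GMEP(F,\varphi,B)\tag{1.2}$$
if the right-hand side is nonempty. This identity allows their iteration to solve only combined subproblems.

Condition (1.1) is restrictive, since it forces $F(x,y)=f(y)-f(x)$ for a convex function $f$ (Remark 2.4). Without it, (1.2) fails in the plane (Example 2.5). Such an example shows only that *some* solution of the combined problem is unsuitable. It leaves open whether a better method could select a suitable one. The following definition measures how well this can be done.

**Definition 1.1.** A *problem* in $H$ is a quadruple $(C,F,\varphi,G)$, with $C,F,\varphi$ as above and $G:C\to H$ inverse strongly monotone. Let $a\in(0,1/2]$ and $\theta\in[0,1]$.

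(1) An *$a$-decomposition* is a representation $G=\sum_{i=1}^ma_iA_i$, where $m\ge2$, $a_i\ge a$, $\sum_ia_i=1$, each $A_i:C\to H$ is inverse strongly monotone, and $\bigcap_iGMEP(F,\varphi,A_i)\ne\emptyset$.

(2) A point $x$ is a *$\theta$-solution* of this decomposition if
$$x\in\bigcap_{i=1}^mGMEP\big(F,\varphi,(1-\theta)G+\theta A_i\big).$$

A $0$-solution solves the combined problem, and a $1$-solution is a common solution. Averaging the defining inequalities shows that every $\theta$-solution belongs to $GMEP(F,\varphi,G)$. For $m=2$, it also shows that a $\theta$-solution solves the problem for $bA_1+(1-b)A_2$ whenever
$$(1-\theta)a_1\le b\le(1-\theta)a_1+\theta.$$
Thus $\theta$ is a fraction of the weights for which the point is an exact solution.

A deterministic method that uses only $(C,F,\varphi,G)$ returns the same point for all decompositions. We therefore ask for the largest $\theta$ such that every problem in $\mathbb R^d$ with a nonempty bounded solution set has one point which is a $\theta$-solution of all its $a$-decompositions.

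In this paper, we prove that this number is $1/\rho(d,a)$, where $\rho(d,a)$ is the value of the matrix problem (2.5). We then show that
$$\rho(d,a)=\begin{cases}(d+1)/2,&d\text{ odd},\\ d/2+1-2a,&d\text{ even},\end{cases}\qquad\text{for }\frac14\le a\le\frac12,\tag{1.3}$$
and that $\rho(d,a)\sim\frac23(1-a)d$ for $1/6\le a\le1/4$. For two equal weights in the plane, a common solution can therefore still be selected, although (1.2) is false. In dimension three this is no longer possible. For $m$ equal weights and large $d$, the optimal fraction is asymptotic to $2/d$ when $m=2,3,4$, to $15/(8d)$ when $m=5$, and to $9/(5d)$ when $m=6$.

The reduction to matrices uses Minty's argument, Helly's theorem and separation. Its evaluation uses the rank inequality of Fan and Hoffman [7] and a companion inequality, Lemma 2.7, which gives the threshold $1/4$. Other recent results related to the Fan–Hoffman inequality can be found in [8]. We are not aware of earlier bounds for the selection question above.

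## 2. Preliminaries

The conditions on the bifunction are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We write $\Delta_n=\{\lambda\in\mathbb R^n:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$ and denote the coordinate vectors by $e_i$. For $x\in\operatorname{dom}\varphi$, put
$$M(x)=\{p\in H:F(x,y)+\varphi(y)-\varphi(x)+\langle p,y-x\rangle\ge0,\ \forall y\in C\},$$
and put $M(x)=\emptyset$ for the other points of $C$. The set $M(x)$ is convex, and $x\in GMEP(F,\varphi,A)$ means that $Ax\in M(x)$. Adding two defining inequalities and using (A2) gives
$$\langle p-p',x-x'\rangle\le0,\quad\forall p\in M(x),\ p'\in M(x').\tag{2.1}$$

**Lemma 2.1.** (Helly; see [9, Section 21]) *A family of compact convex subsets of a $k$-dimensional affine space has a common point if every $k+1$ of its members, not necessarily distinct, have a common point.*

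**Lemma 2.2.** [7] *For every real square matrix $P=(p_{ij})$, with the convention $0/0=0$,*
$$\sum_i\frac{|p_{ii}|}{\sum_j|p_{ij}|}\le\operatorname{rank}P.$$

The next lemma is the standard Minty reformulation (see [1]). We include its short proof.

**Lemma 2.3.** *Let $x\in C$ and $p\in H$. Then $p\in M(x)$ if and only if*
$$F(y,x)+\varphi(x)-\varphi(y)+\langle p,x-y\rangle\le0,\quad\forall y\in\operatorname{dom}\varphi.\tag{2.2}$$

*Proof.* Necessity follows from (A2). Suppose that (2.2) holds, so that $\varphi(x)<\infty$. Let $y\in\operatorname{dom}\varphi$ and $y_t=ty+(1-t)x$, where $0<t<1$. By (A1), (A4), (2.2) at $y_t$ and the convexity of $\varphi$,
$$0\le tF(y_t,y)+(1-t)F(y_t,x)\le tF(y_t,y)+t(1-t)\big(\varphi(y)-\varphi(x)+\langle p,y-x\rangle\big).$$
Divide by $t$, let $t\downarrow0$ and use (A3). ∎

**Remark 2.4.** Taking $z=x$ in (1.1) and using (A1) and (A2) gives $F(x,y)=-F(y,x)$. Interchanging $y$ and $z$ then reverses (1.1), so (1.1) is an equality. Hence $F(x,y)=f(y)-f(x)$ with $f=F(x_0,\cdot)$ for any $x_0\in C$.

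**Example 2.5.** Let $C=[0,1]^2$, $F(x,y)=x_1y_2-x_2y_1$, $\varphi=0$, $A\equiv(0,-1)$ and $B\equiv0$. The point $(s,0)$ solves the problem for $bA+(1-b)B$ exactly when $s\ge b$. Thus $(1,0)$ is a common solution. For each $a\in(0,1)$, the point $(a,0)$ belongs to the left-hand side of (1.2) but not to the right-hand side. This bifunction is the one used in [5], and the underlying rotation also appears in [10, Example 2.9].

The following lemma describes the structure that remains without (1.1). From now on, for $a\in(0,1/2]$, we put
$$q=\frac{1-a}{a}\ge1,\qquad h(s)=\max\{s,-s/q\}\quad(s\in\mathbb R).$$

**Lemma 2.6.** *Let $(C,F,\varphi,G)$ be a problem with $S=GMEP(F,\varphi,G)\ne\emptyset$, and let $L=(S-S)^\perp$. Then the following hold:*

*(1) $G$ has a constant value $g$ on $S$, and $S$ is closed and convex;*

*(2) the set $\Gamma=\{(x,v)\in S\times L:g+v\in M(x)\}$ is closed and convex;*

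*(3) if $G=\sum_ia_iA_i$ is an $a$-decomposition with a common solution $z$, then each $A_i$ has a constant value $g+v_i$ on $S$, and*
$$(z,v_i)\in\Gamma,\qquad(z,-v_i/q)\in\Gamma.\tag{2.3}$$

*Proof.* (1) Inequality (2.1) and inverse strong monotonicity show that $G$ is constant on $S$. Therefore
$$S=\{x\in C:g\in M(x)\}\cap\{x\in C:Gx=g\}.$$
The first set is closed and convex by Lemma 2.3. The second is closed because $G$ is Lipschitz continuous. It is also convex: if $Gx=Gx'=g$ and $w=tx+(1-t)x'$ with $t\in[0,1]$, then
$$\alpha\|Gw-g\|^2\le t\langle Gw-g,w-x\rangle+(1-t)\langle Gw-g,w-x'\rangle=0.$$

(2) Fix $z_0\in S$. For $(x,v)\in S\times L$ we have $\langle v,x\rangle=\langle v,z_0\rangle$. By Lemma 2.3, such a pair belongs to $\Gamma$ exactly when
$$F(y,x)+\varphi(x)-\varphi(y)+\langle g,x-y\rangle+\langle v,z_0-y\rangle\le0,\quad\forall y\in\operatorname{dom}\varphi.$$
Each left-hand side is convex and lower semicontinuous in $(x,v)$.

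(3) The convexity of $M(z)$ gives $z\in S$. For $x\in S$, we have
$$\sum_ia_i\langle A_ix-A_iz,x-z\rangle=\langle Gx-Gz,x-z\rangle=0.$$
By inverse strong monotonicity, $A_ix=A_iz$ for every $i$. Put $v_i=A_iz-g$, so that $\sum_ia_iv_i=0$.

Since $g+v_i\in M(z)$ and $g\in M(x)$, (2.1) gives $\langle v_i,z-x\rangle\le0$. The weighted sum of these numbers is zero, so they all vanish. Hence $v_i\in L$ and $(z,v_i)\in\Gamma$. Finally,
$$-\frac{a_i}{1-a_i}v_i=\sum_{j\ne i}\frac{a_j}{1-a_i}v_j,\qquad\frac{a_i}{1-a_i}\ge\frac1q.$$
Since $\Gamma$ is convex and contains $(z,0)$, we obtain $(z,-v_i/q)\in\Gamma$. ∎

We call a real $n\times n$ matrix $P=(p_{ij})$ *$a$-admissible* if
$$\sum_{j=1}^nh(p_{ij})\le1,\quad i=1,\dots,n.\tag{2.4}$$
For $d\ge1$, define
$$\rho(d,a)=\max\{\operatorname{tr}P:\ n\ge1,\ P\in\mathbb R^{n\times n}\text{ is }a\text{-admissible},\ n+\operatorname{rank}P\le d+1\}.\tag{2.5}$$
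The maximum exists because there are finitely many sizes $n$ and the feasible set for each size is compact. The matrix $(1)$ shows that $\rho(d,a)\ge1$.

**Lemma 2.7.** *Let $P$ be an $a$-admissible $n\times n$ matrix. Put $\nu=\dim\ker P$ and $\tau=n-\operatorname{tr}P$. Then:*

*(1) $\tau\ge2\nu/(1+\sqrt{1+q^2})$;*

*(2) if $q\ge5/2$ or $\nu=1$, then $\tau\ge2a\nu$.*

*Proof.* Put $\delta_i=1-p_{ii}$, so that $\tau=\sum_i\delta_i$. Since $h(s)\ge s$ and $h(s)\ge|s|/q$, (2.4) gives
$$\delta_i\ge0,\qquad\sum_{j\ne i}|p_{ij}|\le q\delta_i.\tag{2.6}$$
Both assertions are immediate if $n=1$, so let $n\ge2$.

Let $R=(r_{ij})$ be the orthogonal projection onto $\ker P$. Put $r_i=r_{ii}$ and $s_i=\max_{j\ne i}|r_{ij}|$. Then $\sum_ir_i=\nu$. From $(PR)_{ii}=0$ and (2.6), we have $(1-\delta_i)r_i\le q\delta_is_i$, that is,
$$r_i\le\delta_i(r_i+qs_i).\tag{2.7}$$
From $R^2=R=R^T$, we have
$$\Big(r_i-\frac12\Big)^2+\sum_{j\ne i}r_{ij}^2=\frac14.\tag{2.8}$$
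The Cauchy–Schwarz inequality now gives $r_i+qs_i\le(1+\sqrt{1+q^2})/2$. Summing (2.7) proves (1).

Next, suppose that $q\ge5/2$, and recall that $2a=2/(1+q)$. Call distinct indices $i,j$ a *pair* if $r_{ij}^2>1/8$. By (2.8), different pairs are disjoint, and $s_i=s_j=|r_{ij}|$ for each pair.

If $i$ belongs to no pair, then $s_i\le1/\sqrt8$. By (2.8),
$$r_i-\frac12+qs_i=\Big(r_i-\frac12+s_i\Big)+(q-1)s_i\le\frac1{\sqrt2}+\frac{q-1}{\sqrt8}=\frac{q+1}{\sqrt8}\le\frac q2,$$
where the last inequality uses $q\ge1+\sqrt2$. Thus (2.7) gives
$$\delta_i\ge2ar_i.\tag{2.9}$$

For a pair $i,j$, put $s=|r_{ij}|$ and $\sigma=r_i+r_j$. Since $R$ and $I-R$ are positive semidefinite,
$$s^2\le r_ir_j,\qquad s^2\le(1-r_i)(1-r_j).$$
By (2.7) and the Cauchy–Schwarz inequality,
$$\delta_i+\delta_j\ge\frac{r_i}{r_i+qs}+\frac{r_j}{r_j+qs}\ge\frac{(\sqrt{r_i}+\sqrt{r_j})^2}{\sigma+2qs}.\tag{2.10}$$
We claim that the last quotient is at least $2a\sigma$.

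If $\sigma\le1$, then $2s\le\sigma$ shows that the quotient is at least
$$\frac{\sigma+2s}{\sigma+2qs}\ge\frac2{1+q}\ge2a\sigma.$$
If $\sigma>1$, write $r_i=\cos^2\xi$ and $r_j=\cos^2\eta$ with $\xi,\eta\in[0,\pi/2]$. Put $X=\cos(\xi+\eta)$ and $Y=\cos(\xi-\eta)$. Then
$$\sigma=1+XY,\qquad2\sqrt{r_ir_j}=X+Y,\qquad2s\le Y-X.$$
Since $Y\ge0$ and $\sigma>1$, both $X$ and $Y$ lie in $(0,1]$. It follows that
$$(\sqrt{r_i}+\sqrt{r_j})^2=(1+X)(1+Y)\ge\sigma(1+Y)$$
and
$$\sigma+2qs\le1+XY+q(Y-X)\le1+qY\le\frac{(1+q)(1+Y)}2.$$
This proves the claim. Summing (2.10) over the pairs and (2.9) over the other indices gives $\tau\ge2a\nu$.

Finally, let $\nu=1$ and $q\ge1$. Take a nonzero vector in $\ker P$. Let $u\ge w$ be the two largest absolute values of its coordinates, attained at distinct indices $i,j$. By (2.6), $(1-\delta_i)u\le q\delta_iw$ and $(1-\delta_j)w\le q\delta_ju$. Hence
$$\tau\ge\frac u{u+qw}+\frac w{w+qu}\ge\frac{(u+w)^2}{u^2+w^2+2quw}\ge\frac2{1+q}.$$
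This completes the proof of (2). ∎

## 3. Main Result

We first show that $1/\rho(d,a)$ is the optimal fraction, and then evaluate it.

**Theorem 3.1.** *Let $d\ge1$, $a\in(0,1/2]$ and $\rho=\rho(d,a)$.*

**(i)** *Let $(C,F,\varphi,G)$ be a problem in $\mathbb R^d$ whose solution set is nonempty and bounded. Then there is a point $x^*$ which is a $1/\rho$-solution of every $a$-decomposition of this problem.*

**(ii)** *For every $\varepsilon>0$, there is a problem in $\mathbb R^d$ with $C$ a compact polytope, $\varphi=0$, $G=0$ and $F$ continuous, such that*
$$F(x,z)\le F(x,y)+F(y,z)+\varepsilon\|x-y\|\,\|y-z\|,\quad\forall x,y,z\in C,\tag{3.1}$$
*and the following holds. There is a family of at most $d$ $a$-decompositions $G=aA_j+(1-a)B_j$, with all $A_j,B_j$ constant, such that no point is a $\theta$-solution of all of them for any $\theta\in(1/\rho,1]$.*

*Proof.* Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

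**Step 1.** Let $L$ be a Euclidean space with $n+\dim L\le d+1$, and let $v_1,\dots,v_n\in L$. Denote the segment $[-v_i/q,v_i]$ by $I_i$. We show that some $\lambda\in\Delta_n$ satisfies
$$v_j/\rho\in\sum_{i=1}^n\lambda_iI_i,\quad j=1,\dots,n.\tag{3.2}$$

Let $K\subseteq L^n$ be the convex hull of the union of the Cartesian powers $I_1^n,\dots,I_n^n$. This set is compact. It consists of the tuples $(w_1,\dots,w_n)$ for which one $\lambda\in\Delta_n$ gives $w_j\in\sum_i\lambda_iI_i$ for all $j$.

If (3.2) has no solution, then $(v_1/\rho,\dots,v_n/\rho)\notin K$. The maximum of $\langle\cdot,f\rangle$ on $I_i$ is $h(\langle v_i,f\rangle)$. Strict separation therefore gives $f_1,\dots,f_n\in L$ with
$$\frac1\rho\sum_j\langle v_j,f_j\rangle>\omega:=\max_i\sum_jh(\langle v_i,f_j\rangle).$$
As $\omega\ge0$, some $\langle v_j,f_j\rangle$ is positive, and so $\omega>0$. The matrix $(\langle v_i,f_j\rangle/\omega)$ is $a$-admissible, has rank at most $\dim L$, and has trace greater than $\rho$. This contradicts (2.5).

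**Step 2.** We construct $x^*$. Let $S,L,g,\Gamma$ be as in Lemma 2.6. Put $k=\dim S$ and $n=k+1$, so that $n+\dim L=d+1$. Define
$$V=\{(z,v)\in\Gamma:(z,-v/q)\in\Gamma\}.$$
This set contains $S\times\{0\}$. For $(z,v)\in V$, the set
$$S_v=\{x\in S:(x,v/\rho)\in\Gamma\}$$
is a compact convex subset of the affine hull of $S$.

Take any $(z_1,v_1),\dots,(z_n,v_n)\in V$. Choose $\lambda$ by Step 1 and put $x=\sum_i\lambda_iz_i$. Since $\Gamma$ is convex and contains each $\{z_i\}\times I_i$, it contains $\{x\}\times\sum_i\lambda_iI_i$. By (3.2), $x\in\bigcap_{j=1}^nS_{v_j}$.

By Lemma 2.1, some $x^*$ belongs to all the sets $S_v$. Its choice depends only on the problem and on $a$. Now consider any $a$-decomposition, with $z$ and $v_i$ as in Lemma 2.6(3). By (2.3), $(z,v_i)\in V$ for every $i$. Consequently,
$$\Big(1-\frac1\rho\Big)Gx^*+\frac1\rho A_ix^*=g+\frac{v_i}\rho\in M(x^*).$$
This proves (i).

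**Step 3.** We construct the problem in (ii). Let $P$ attain the maximum in (2.5), with size $n$ and rank $l$. Since $\rho\ge1$, we have $l\ge1$ and $n\le d$. Write
$$p_{ij}=\langle v_i,f_j\rangle,\qquad v_i,f_j\in\mathbb R^l,$$
where the $v_i$ span $\mathbb R^l$. After multiplying all $v_i$ by a small positive number and all $f_j$ by its reciprocal, we may assume that $\sum_i\|v_i\|^2\le\varepsilon^2/4$.

Identify the affine hull of $\Delta_n$ isometrically with $\mathbb R^{n-1}$, and let
$$C=\Delta_n\times[-1,1]^l\subseteq\mathbb R^{n-1+l}\subseteq\mathbb R^d.$$
Define $N:\mathbb R^l\to\mathbb R^n$ by $N(t)_i=h(-\langle v_i,t\rangle)$. Its coordinates are nonnegative and convex, and $N$ is $\varepsilon/2$-Lipschitz. Put
$$F\big((\lambda,t),(\mu,s)\big)=\langle\lambda,N(s)\rangle-\langle\mu,N(t)\rangle.$$
This bifunction is continuous, convex in its second argument, and satisfies $F(x,y)=-F(y,x)$. Hence (A1)–(A4) hold.

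For $x=(\lambda,t)$, $y=(\mu,s)$ and $z=(\zeta,u)$, expansion gives
$$F(x,y)+F(y,z)-F(x,z)=\langle\mu-\lambda,N(u)-N(s)\rangle-\langle\zeta-\mu,N(s)-N(t)\rangle.$$
Each term on the right has absolute value at most $\frac\varepsilon2\|x-y\|\,\|y-z\|$. This proves (3.1).

For $j=1,\dots,n$, let $A_j\equiv(0,v_j)$ and $B_j\equiv(0,-v_j/q)$. Then $aA_j+(1-a)B_j=0$. Moreover,
$$F\big((e_j,0),(\mu,s)\big)=\max\{-\langle v_j,s\rangle,\langle v_j,s\rangle/q\},$$
so $(e_j,0)$ solves the problems for both $A_j$ and $B_j$. Each of these representations is therefore an $a$-decomposition.

**Step 4.** Suppose that $x=(\lambda,t)$ is a $\theta$-solution of all these decompositions. We show that $\theta\le1/\rho$.

The point $x$ solves the problem for $G=0$. Testing with $(e_i,0)$ gives $N(t)_i\le0$, and hence $\langle v_i,t\rangle=0$ for all $i$. Thus $t=0$.

Now test the problem for $\theta A_j$ with $(\lambda,-\delta f_j)$, where $\delta>0$ is small enough that this point lies in $C$. After division by $\delta$, we obtain
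$$\theta p_{jj}\le\sum_i\lambda_ih(p_{ij}).$$
Summing over $j$ and using (2.4) gives $\theta\rho\le1$. ∎

**Theorem 3.2.** *The numbers $\rho(d,a)$ have the following properties.*

**(i)** *If $1/4\le a\le1/2$, then (1.3) holds for every $d\ge1$.*

**(ii)** *If $1/6\le a\le1/4$, then for every $d\ge1$,*
$$\frac23(1-a)(d+1)-1<\rho(d,a)\le\frac23(1-a)(d+1),$$
*with equality on the right when $3$ divides $d+1$.*

**(iii)** *For every $a\in(0,1/2]$, the limit $c(a)=\lim_{d\to\infty}\rho(d,a)/d$ exists. It equals $1/2$ if and only if $a\ge1/4$. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $a$,*
$$c_1\sqrt a\le1-c(a)\le c_2\sqrt{a\log(1/a)}.$$

*Proof.* **Step 1.** We prove the lower bounds in (i) and (ii). Block diagonal sums preserve admissibility, and size, rank and trace are additive under such sums. Consider the admissible blocks
$$P_1=(1),\qquad P_2=(1-a)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
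Their values of size plus rank are $2$ and $3$, and their traces are $1$ and $2-2a$.

For (i), take $(d+1)/2$ copies of $P_1$ if $d$ is odd. If $d$ is even, take one copy of $P_2$ and $(d-2)/2$ copies of $P_1$.

For (ii), take $\lfloor(d+1)/3\rfloor$ copies of $P_2$, and add $P_1$ if $d+1\equiv2\pmod3$. For the remainders $0,1,2$, the trace falls short of $\frac23(1-a)(d+1)$ by $0$, $\frac23(1-a)$ and $\frac43(1-a)-1$, respectively. All three numbers are less than $1$.

In Steps 2 and 3, $P$ is a maximizer in (2.5), with size $n$ and rank $l\ge1$. We write $\nu=n-l$ and $\tau=n-\operatorname{tr}P$.

**Step 2.** We prove the upper bound in (i). Here $q\le3$, so $P$ is also $1/4$-admissible. Lemma 2.7(2), with the parameter $1/4$, gives
$$\operatorname{tr}P\le n-\frac\nu2=\frac{n+l}2.$$
This suffices if $d$ is odd or $n+l\le d$.

In the remaining case, $d$ is even and $n+l=d+1$. Then $\nu$ is odd and $\operatorname{tr}P=(d+1+\nu)/2-\tau$. We must show that
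$$\tau\ge\frac{\nu-1}2+2a.\tag{3.3}$$
If $q\ge5/2$ or $\nu=1$, this follows from Lemma 2.7(2) and $2a\ge1/2$.

Otherwise $\nu\ge3$ and $1\le q<5/2$. On $[1,5/2]$ we have
$$1+\sqrt{1+q^2}\le\frac{6(q+1)}{q+3},$$
because the left side is convex, the right side is concave, and the inequality holds at both endpoints. Lemma 2.7(1) then gives
$$\tau\ge\frac{\nu(q+3)}{3(q+1)}=\frac\nu2+\frac\nu3\Big(2a-\frac12\Big)\ge\frac\nu2+2a-\frac12,$$
which is (3.3).

**Step 3.** We prove the upper bound in (ii). Put $w_i=|p_{ii}|/\sum_j|p_{ij}|$, with $0/0=0$, and
$$\psi(w)=\frac{qw}{1+(q-1)w}.$$
If $p_{ii}>0$, then (2.4) gives $p_{ii}+p_{ii}(1/w_i-1)/q\le1$, that is, $p_{ii}\le\psi(w_i)$. The latter inequality also holds if $p_{ii}\le0$.

Since $\psi$ is increasing and concave, Lemma 2.2 gives $\operatorname{tr}P\le n\psi(l/n)$. With $t=n/l$, this reads
$$\frac{\operatorname{tr}P}{n+l}\le\frac q{q+t+(q-1)/t}.\tag{3.4}$$
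This estimate is valid for every $a\in(0,1/2]$.

Now let $1/6\le a\le1/4$, so that $3\le q\le5$. For $t\ge2$, the right side of (3.4) is decreasing in $t$, and its value at $2$ is $\frac23(1-a)$. For $t\le2$, Lemma 2.7(2) gives
$$\frac{\operatorname{tr}P}{n+l}\le\frac{(1-2a)t+2a}{t+1}.$$
The right side is nondecreasing in $t$ because $a\le1/4$, and its value at $2$ is again $\frac23(1-a)$. This proves (ii).

**Step 4.** We prove (iii). Repeating a block shows that every $a$-admissible $n\times n$ matrix $P$ satisfies
$$\liminf_{d\to\infty}\frac{\rho(d,a)}{d+1}\ge\frac{\operatorname{tr}P}{n+\operatorname{rank}P}.$$
By (2.5), the supremum of the ratios on the right is also an upper bound for every $\rho(d,a)/(d+1)$. Thus $c(a)$ exists and equals this supremum. By (i), $c(a)=1/2$ for $a\ge1/4$. For $a<1/4$, the block $P_2$ gives $c(a)\ge\frac23(1-a)>\frac12$.

By (3.4), $c(a)\le q/(q+2\sqrt{q-1})$. This gives the lower bound on $1-c(a)$.

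For the other bound, we use the standard greedy construction of a binary code. Let $n\ge2$ and $k=\lceil8\log n\rceil$. For fixed $u\in\{-1,1\}^k$, Hoeffding's inequality shows that at most a fraction $e^{-k/8}\le1/n$ of the sign vectors $u'$ satisfy $\langle u,u'\rangle>k/2$. We can therefore choose successively $u_1,\dots,u_n\in\{-1,1\}^k$ with $\langle u_i,u_j\rangle\le k/2$ for $i\ne j$.

The matrix $(2\langle u_i,u_j\rangle/k-1)$ has rank at most $k+1$. Its diagonal entries are $1$ and its other entries lie in $[-3,0]$. It becomes $a$-admissible after division by $1+3n/q$. Hence
$$c(a)\ge\frac n{(n+k+1)(1+3n/q)}\ge1-\frac{k+1}n-\frac{3n}q.$$
Taking $n=\lceil\sqrt{q\log q}\,\rceil$ completes the proof. ∎

The two theorems have the following consequences.

**Corollary 3.3.** *Let $d\ge1$ and $a\in(0,1/2]$. The following are equivalent:*

*(1) every problem in $\mathbb R^d$ with a nonempty bounded solution set has a point which is a common solution for each of its $a$-decompositions;*

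*(2) $d=1$, or $d=2$ and $a=1/2$.*

*Proof.* By Theorem 3.1, (1) is equivalent to $\rho(d,a)=1$. For $d=1$, a nonzero feasible matrix in (2.5) has size one, so $\rho(1,a)=1$. By (1.3), $\rho(2,1/2)=1$. The block $P_2$ gives $\rho(2,a)>1$ for $a<1/2$, and the $2\times2$ identity matrix gives $\rho(d,a)\ge2$ for $d\ge3$. ∎

**Corollary 3.4.** *Let $\theta_m(d)$ be the largest $\theta\in[0,1]$ such that every problem in $\mathbb R^d$ with a nonempty bounded solution set has one point which is a $\theta$-solution of all its decompositions with $m$ equal weights. Then $\theta_2(d)=1/\lceil d/2\rceil$, and*
$$\lim_{d\to\infty}d\,\theta_m(d)=\begin{cases}2,&m=2,3,4,\\15/8,&m=5,\\9/5,&m=6.\end{cases}$$
*The limit exists for every $m\ge2$ and tends to $1$ as $m\to\infty$.*

*Proof.* Put $a=1/m$ in Theorem 3.1. In part (ii), regard $aA_j+(1-a)B_j$ as the average of $A_j$ and $m-1$ copies of $B_j$. This gives $\theta_m(d)=1/\rho(d,1/m)$. Now apply Theorem 3.2. ∎

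In infinite dimension, a single problem rules out every positive fraction.

**Theorem 3.5.** *There is a problem $(C,F,0,0)$ in $\ell^2\times\ell^2$, with $C$ bounded, $F$ continuous and $GMEP(F,0,0)\ne\emptyset$, which has the following property. For every $x\in GMEP(F,0,0)$ and every $a\in(0,1)$, there are constant mappings $A,B$ such that*
$$aA+(1-a)B=0,\qquad GMEP(F,0,A)\cap GMEP(F,0,B)\ne\emptyset,$$
*and $x\notin GMEP(F,0,bA+(1-b)B)$ for every $b\in[0,1]$ with $b\ne a$.*

*Proof.* Let $\Lambda=\{\lambda\in\ell^2:\lambda_i\ge0,\ \sum_i\lambda_i\le1\}$, and let $C$ be the product of $\Lambda$ and the closed unit ball of $\ell^2$. This set is closed, convex and bounded. The bifunction
$$F\big((\lambda,t),(\mu,s)\big)=\sum_i\big(\lambda_i|s_i|-\mu_i|t_i|\big)$$
is continuous and satisfies (A1)–(A4).

Every point of $\Lambda\times\{0\}$ belongs to $GMEP(F,0,0)$, and testing with $(e_i,0)$ shows that there are no other solutions. Moreover, $(\lambda,0)$ solves the problem for the constant mapping $(0,w)$ exactly when $|w_i|\le\lambda_i$ for all $i$.

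Given $x=(\lambda,0)$, choose $i_1<i_2<\cdots$ with $\lambda_{i_k}\le4^{-k}$, and put $\mu=\sum_{k\ge1}2^{-k}e_{i_k}\in\Lambda$. Let
$$A\equiv(0,(1-a)\mu),\qquad B\equiv(0,-a\mu).$$
Then $(\mu,0)$ is a common solution and $bA+(1-b)B\equiv(0,(b-a)\mu)$. If $x$ solves the problem with weight $b$, then $|b-a|\le2^{-k}$ for every $k$. Hence $b=a$. ∎

**Remark 3.6.** The impossibility statements concern points selected from $(C,F,\varphi,G)$ and $a$ alone, with no restriction on the amount of computation. They do not apply to methods that evaluate the $A_i$ separately or use several different combinations. They also do not conflict with [6, Theorem 3.1], which assumes (1.1) and includes strongly monotone variational inequalities that already single out the solution. For $a<1/6$, Theorem 3.1 still identifies the optimal fraction, but we have not found a closed formula for $c(a)$.
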